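# Randomized Controlled Trials Under Recursive Influence: Effective Networks and One-Peer Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Participants in a field trial influence their peers, who pass the influence on and eventually return it. If the links are random and unobserved, the experimenter measures $(I-C)^{-1}y$ in place of the base outcomes $y$, where $C$ is a random matrix. We ask whether such a network behaves, on average, like some deterministic network.

For independent links it does, exactly. The *effective network* has nonnegative weights that dominate the expected weights, and it can be sampled by a stopped random walk. Subtracting from each outcome the outcome of one sampled peer therefore gives an unbiased estimator of the average treatment effect.

Our main result concerns precision. With social multiplier $K$, observed outcomes can have second moments of order $K^2$. The estimator's variance is nevertheless $O(K/n)$ if the law of the network is symmetric, and larger by at most a factor $1+\log K$ otherwise. No bound on degrees or component sizes is needed. In the worst case, no design and no linear estimator improve on the order $K/n$.

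# 1 Introduction

### Origin and Relevance

Schwarz [Sch21] models spillover in a randomized controlled trial by $y'=(I+C)y$. Here $y$ contains the units' base outcomes, $y'$ is observed, and $C$ is an unobserved random adjacency matrix with known mean $A$. His estimator applies $(I+A)^{-1}$ to the data, which removes the spillover in expectation.

In his outlook, he proposes to let influence travel any distance, as in the network games of Ballester et al. [BCZ06]. Absorbing the damping factor into $C$, this gives the *recursive model*

$$y'=\sum_{k\ge 0}C^k y=(I-C)^{-1}y .$$

He leaves it unanalyzed, pointing to the expected matrix inverse as the obstacle.

### Challenge

The matrix to be undone is now $G=\mathbb E[(I-C)^{-1}]$. It differs from $(I-A)^{-1}$, because influence can cross the same random link repeatedly. If $G$ is invertible, we can formally write $G=(I-B)^{-1}$. But does $B$ describe a network, that is, are its entries nonnegative? And how much noise is left after applying $I-B$ to the data of one realized network?

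### Key Idea

We expand $G$ as a sum over walks. Crossing a link once makes crossing it again cheaper in expectation. By a classical argument of Kaluza, this turns the expected weights along each walk into the probabilities of a renewal process. The effective network records the position of the first renewal. The same renewal structure controls the covariance of two walks, which gives the variance bound.

### Overview

Chapter 2 defines the model and reviews related work. Chapter 3 constructs the effective network (Theorem 2), defines two estimators, bounds their variance (Theorem 6), and proves a matching lower bound for linear estimators (Theorem 10).

# 2 Recursive Influence: Definition and Review

## 2.1 Formal Definition

We follow the notation of [Sch21], but write $\top$ for transposition. The symbol $\le$ compares matrices entrywise, and $\preceq$ is the Loewner order.

| Term | Definition |
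|---|---|
| Assignment | $z\in\{\pm1\}^n$, independent of $C$ |
| Design | the law of $z$; the i.i.d. design is the uniform law |
| Potential outcomes | $a,b\in\mathbb R^n$, with $\mu=\frac12(a+b)$ and $\delta=\frac12(a-b)$ |
| Base outcomes | $y_i=\mu_i+z_i\delta_i$ |
| Average treatment effect | $\tau=\frac1n\sum_i(a_i-b_i)$ |
| Observed outcomes | $y'=Ry$, where $R=\sum_{k\ge0}C^k$ |
| Expected network and response | $A=\mathbb E[C]$ and $G=\mathbb E[R]$ |
| Maximal network | $W_{ij}=\operatorname{ess\,sup}C_{ij}$ |

The experimenter knows the law of $C$ and observes only $z$ and $y'$.

**Assumption 1 (Factor network).** There are finitely many independent, bounded, nonnegative random variables $X_r$, possibly constant, such that each $C_{ij}$ is the product of a subset of them. The matrix $G$ is finite.

This covers independent entries, as in [Sch21]. It also covers mutual links $C_{ij}=C_{ji}$ and random unit-level susceptibilities. Assumption 1 holds throughout. For the variance we need two more.

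**Assumption 2 (Stability and locality).** All row and column sums of $W$ are at most $\rho\in(0,1)$. For disjoint $U,U'\subseteq[n]$, the submatrices $C_{U,U}$ and $C_{U',U'}$ are independent.

**Assumption 3 (Bounded outcomes).** For all $i$, $|a_i|,|b_i|\le\sqrt f$.

We call $K=1/(1-\rho)$ the *social multiplier*. It bounds the row and column sums of $H:=(I-W)^{-1}\ge R$.

In the *Bernoulli model* of [Sch21], the entries are independent, and $C_{ij}$ is $\alpha$ with probability $p_{ij}$ and $0$ otherwise. If the possible links form an undirected graph of maximum degree $d_{\max}$, Assumption 2 is the condition $\alpha<1/d_{\max}$ used there.

**Is the expected network enough?** In the one-step model, the experimenter only needs $A$. In the recursive model, more is needed.

**Lemma 1.** *Fix $\rho$ and $f>0$. If a design and an estimator depend on the law of $C$ only through $A$, their worst-case mean squared error under Assumptions 1–3 does not tend to zero.*

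*Proof.* Split the units into independent pairs. In each pair, let $C_{21}=\rho$ and $b_1=a_2=b_2=0$. Then $y_1'=y_1/(1-\rho C_{12})$ and $y_2'=\rho y_1'$. Let $\zeta$ be a fair $\{0,1\}$ coin, drawn afresh for each pair, and put $t=(1-\rho^2)\sqrt f$. Compare

$$C_{12}=\rho\zeta,\quad a_1=t \qquad\text{with}\qquad C_{12}=\frac\rho2,\quad a_1=t\,\frac{1-\rho^2/2}{1-\rho^2\zeta}.$$

Both have the same $A$ and give the same law of $(z,y')$. In the first case $\tau=t/2$. In the second, $\tau$ converges in probability to $\frac t2\big(1+\frac{\rho^4}{4(1-\rho^2)}\big)$. ∎

## 2.2 Literature

Three statistical approaches come close to our setting.

First, one can replace the network by its mean. Dasaratha [Das20] and Hayes and Levin [HL26] justify this asymptotically for networks whose randomness averages out. Lemma 1 rules it out in our generality.

Second, Boucher and Houndetoungan [BH] use the law of an unobserved network to estimate the coefficients of a linear-in-means regression. Here, every unit has its own arbitrary potential outcomes.

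Third, design-based theory allows such arbitrary outcomes [SAH21, KHS26]. Its bounds depend on which units can affect each other, and in the recursive model this can be all of them. Moreover, the Horvitz–Thompson estimator under the i.i.d. design has mean $\frac1n\sum_iG_{ii}(a_i-b_i)$, which includes each unit's echo. Dividing the $i$th term by $G_{ii}$ removes the bias, but leaves a worst-case variance of order at least $K^2/n$ (Section 3.4).

In probability, $G$ is an averaged Green function. Kalikow [Kal81] represents one row of such a matrix by a Markov chain, but the chain depends on the row. The operator $G^{-1}$ has been studied for weakly random conductances [Bou18, KL18], and Keller and Lemm [KL21] ask whether it generates a random walk there. Corollary 4 proves the analogous statement for random potentials on finite graphs. It does not cover conductances.

The closest mathematical work is by Richter and Sautel [RS22], who extend Kaluza's lemma [Kal28] to several variables. They show in particular that $1-1/\mathbb E[(1-\sum_jX_js_j)^{-1}]$ has nonnegative Taylor coefficients in the scalars $s_j$ when the $X_j\in[0,1]$ are independent. Lemma 3(i) is this Kaluza argument, and we claim no novelty for it. Our contributions are its consequences for networks, the peer sampler, and the second-moment theory of Sections 3.3 and 3.4.

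# 3 Recursive Network Effects

## 3.1 Finding the Effective Network

**Theorem 2.** *There is a deterministic matrix $B\ge A\ge0$ with*

$$\mathbb E\Big[\sum_{k\ge0}C^k\Big]=\sum_{k\ge0}B^k=(I-B)^{-1}.$$

*If $W\mathbf 1\le\mathbf 1$, then $B\mathbf 1\le W\mathbf 1$. The same holds for column sums.*

We call $B$ the *effective network*. To construct it, we first need some notation and a lemma.

**Words.** A *link* is a pair $e=(i,j)$ with $W_e>0$. Put $\xi_e=C_e/W_e\in[0,1]$. A *word* $w=e_1\cdots e_k$ is a sequence of links, which need not form a walk. Define

$$\xi(w)=\xi_{e_1}\cdots\xi_{e_k},\qquad u(w)=\mathbb E[\xi(w)],$$

with value $1$ at the empty word $\emptyset$. By Assumption 1, $u>0$. Deleting letters from a word can only increase $\xi$ and $u$.

Functions on words are multiplied by the convolution $(g*h)(w)=\sum_{w=w_1w_2}g(w_1)h(w_2)$. Its unit $\varepsilon$ is the indicator of $\emptyset$. Since $u(\emptyset)=1$, the function $u$ has a two-sided inverse. We write it as $\varepsilon-\beta$, so that $\beta(\emptyset)=0$ and

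$$u=\varepsilon+\beta*u. \tag{1}$$

The numbers $\beta(w)$ are known as Boolean cumulants [SW97]. With $\mathbb 1$ the constant function, we further set

$$\sigma=(\varepsilon-\beta)*\mathbb 1,\qquad v=(\varepsilon-\beta)*\xi .$$

For $w=e_1\cdots e_k$ and $\beta_j=\beta(e_1\cdots e_j)$, this means

$$\sigma(w)=1-\sum_{j=1}^k\beta_j,\qquad v(w)=\xi(w)-\sum_{j=1}^k\beta_j\,\xi(e_{j+1}\cdots e_k). \tag{2}$$

By construction,

$$u*\sigma=\mathbb 1,\qquad \mathbb E[v]=\varepsilon. \tag{3}$$

**Lemma 3.** *For every word $w$:*

*(i) $0\le\beta(w)\le u(w)$.*

*(ii) $v(w)\le\sigma(w)\xi(w)$ and $|v(w)|\le1$. Moreover, $\sigma(w)\in[0,1]$, and appending letters to $w$ does not increase $\sigma$.*

*Proof.* (i) For a word $x$, let $c_r$ count the letters of $x$ that contain the factor $X_r$. For any link $e$, independence gives

$$\frac{u(xe)}{u(x)}=\frac1{W_e}\prod_{r:\ X_r\text{ is a factor of }C_e}\frac{\mathbb E[X_r^{c_r+1}]}{\mathbb E[X_r^{c_r}]}.$$

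By Cauchy–Schwarz, each quotient is nondecreasing in $c_r$. Write $u_{s,t}=u(e_{s+1}\cdots e_t)$. Then $\lambda_s=u_{s,k}/u_{s,k-1}$ is nonincreasing in $s\in\{0,\dots,k-1\}$.

We now use induction on $k$, starting from $\beta_1=u(e_1)>0$. For $k\ge2$, Equation (1) gives both

$$u_{0,k}=\beta_k+\sum_{j=1}^{k-1}\beta_j\lambda_j u_{j,k-1}\qquad\text{and}\qquad u_{0,k}=\lambda_0u_{0,k-1}=\lambda_0\sum_{j=1}^{k-1}\beta_ju_{j,k-1}.$$

Hence

$$\beta_k=\sum_{j=1}^{k-1}\beta_j\,u_{j,k-1}\,(\lambda_0-\lambda_j)\ge0. \tag{4}$$

All terms in (1) are therefore nonnegative, and $\beta\le u$ follows.

(ii) In (2) we have $\beta_j\ge0$ and $\xi(e_{j+1}\cdots e_k)\ge\xi(w)$. Thus $v(w)\le\sigma(w)\xi(w)$. For $w\ne\emptyset$, taking expectations gives $0\le\sigma(w)u(w)$, so $\sigma(w)\ge0$. The remaining claims follow from (2). ∎

**Intuition.** Along any sequence of links, the $\beta_j$ are nonnegative and sum to at most one. We can read $\beta_j$ as the probability of stopping at step $j$, and $\sigma$ as the probability of not having stopped yet. For $W\mathbf 1\le\mathbf 1$, this gives the following procedure.

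> **Algorithm 1 (Drawing the peer $J_i$ of unit $i$).**
>
> 1. Draw $\Theta$ uniformly from $(0,1)$. Set $\gamma\leftarrow\emptyset$ and $k\leftarrow i$.
> 2. Choose a unit $j$ with probability $W_{kj}$. With the remaining probability, return $J_i=0$ ("no peer").
> 3. Append $(k,j)$ to $\gamma$. If $\sigma(\gamma)<\Theta$, return $J_i=j$. Otherwise set $k\leftarrow j$ and go to step 2.

*Proof of Theorem 2.* For a walk $\gamma$, let $W(\gamma)$ be the product of $W$ over its links. For a function $g$ on words, define the matrix

$$[g]_{ij}=\sum_{\gamma:\,i\to j}W(\gamma)g(\gamma),$$

where the empty walk is included if $i=j$. Splitting walks gives $[g*h]=[g][h]$ whenever $[g]$ and $[h]$ converge absolutely. Also $[\xi]=R$ and $[u]=G$.

Set $B=[\beta]$. By Lemma 3(i), $0\le B\le G$, and the walks of length one alone contribute $A$. Equation (1) gives $(I-B)G=I$. Summing the nonnegative identity $u=\sum_k\beta^{*k}$ over walks gives $G=\sum_kB^k$.

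Now let $W\mathbf 1\le\mathbf 1$. By Lemma 3(ii), Algorithm 1 stops in step 3 with a given walk $\gamma=we$ with probability

$$W(\gamma)\Pr[\sigma(we)<\Theta\le\sigma(w)]=W(\gamma)\beta(\gamma).$$

Therefore

$$\Pr[J_i=j]=B_{ij}\qquad(j\in[n]). \tag{5}$$

A peer is returned only if the first step succeeds, so $B\mathbf 1\le W\mathbf 1$. For column sums, apply this to $C^\top$, whose effective network is $B^\top$. ∎

For example, take two units in the Bernoulli model with $\alpha=0.9$ and $p_{12}=p_{21}=\frac12$. Then $A_{12}=0.45$, whereas $B_{12}\approx0.618$ and $B_{11}\approx0.095$. The effective network can thus contain links, here self-loops, that never occur in $C$.

*Remark.* Some condition on dependence is needed. If the only links are $(1,2)$ and $(2,3)$, then $(I-G^{-1})_{13}=\operatorname{Cov}(C_{12},C_{23})$, which is negative for competing links.

Recall that a nonsingular M-matrix has the form $s(I-C)$, where $s>0$ and $C\ge0$ has spectral radius below one. Theorem 2 gives an entrywise inequality between harmonic and arithmetic means.

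**Corollary 4.** *Let $Q$ be a random nonsingular M-matrix whose entries are bounded and independent, or independent subject to $Q=Q^\top$. If $\mathbb E[Q^{-1}]$ is finite, then $(\mathbb E[Q^{-1}])^{-1}$ is a nonsingular M-matrix and is at most $\mathbb E[Q]$ entrywise.*

*Proof.* Apply Theorem 2 to $C=I-Q/s$ for a large constant $s$. Then $(\mathbb E[Q^{-1}])^{-1}=s(I-B)\le s(I-A)$. ∎

In particular, let $Q=-\Delta+V$ on a finite graph, with independent potentials $V_i$ in a compact subset of $(0,\infty)$. Then $W\mathbf 1\le\mathbf 1$. So the averaged Green function is the Green function of a single killed Markov chain, at any strength of disorder.

## 3.2 Our Estimators

**Definition.** Under Assumption 2, draw $J_1,\dots,J_n$ by Algorithm 1, independently of each other and of $(z,C)$. With $y'_0:=0$, set

$$\hat\tau_{\mathrm{eff}}=\frac2n\big\langle z,(I-B)y'\big\rangle,\qquad \hat\tau_{\mathrm{peer}}=\frac2n\sum_{i=1}^nz_i\,\big(y'_i-y'_{J_i}\big).$$

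The second estimator requires neither $G$ nor any matrix inversion, and its peers can be drawn before the trial.

For independent entries, each moment $u_{s,k}$ follows from $u_{s,k-1}$ by one multiplication with a ratio of link moments. By (1), a walk of length $L$ thus costs $O(L^2)$ operations. Since $\Pr[L\ge k]\le\rho^k$, the expected cost per unit is $O(K^2)$, counting a step of the walk or a link moment as one operation. In the Bernoulli model, $u(\gamma)$ is simply the product of $p_e$ over the distinct links of $\gamma$.

## 3.3 Error Analysis

Both estimators are governed by the random matrix

$$T:=(I-B)R=[v],\qquad \mathbb E[T]=I.$$

Under Assumption 2, all sums over walks below converge absolutely, because $|v|\le1$ and $[\mathbb 1]=H$.

### Unbiasedness

**Theorem 5.** *Both estimators are unbiased under every design with $\mathbb E[z]=0$.*

*Proof.* By (5), $\mathbb E[\hat\tau_{\mathrm{peer}}\mid z,C]=\hat\tau_{\mathrm{eff}}=\frac2n\langle z,Ty\rangle$. Averaging over $C$ gives $\frac2n\langle z,y\rangle=\tau+\frac2n\langle z,\mu\rangle$. ∎

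### Precision: The Variance of the Estimators

Put

$$\bar K=\begin{cases}K&\text{if }G=G^\top,\\ K(1+\log K)&\text{otherwise.}\end{cases}$$

The first case applies whenever $C$ and $C^\top$ have the same law. It includes mutual links, and also the Bernoulli model with $p_{ij}=p_{ji}$, where the realized network is directed.

**Theorem 6.** *Under Assumptions 1–3 and the i.i.d. design,*

$$\operatorname{Var}(\hat\tau_{\mathrm{eff}})\le\frac{25f\bar K}{n},\qquad \operatorname{Var}(\hat\tau_{\mathrm{peer}})\le\frac{33f\bar K}{n}.$$

The proof rests on three lemmas. The first shows that the covariance of two words is itself a Boolean cumulant. Consequently, no cancellation has to be tracked.

**Lemma 7.** *For all words $w$ and $x$,*

$$0\le\mathbb E[v(w)v(x)]\le\mathbb E[v(w)\xi(x)]\le\sigma(w)\,u(wx).$$

*Proof.* The last inequality follows from Lemma 3(ii). For $w=\emptyset$, the others read $0\le\varepsilon(x)\le u(x)$.

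Fix $w\ne\emptyset$. Define $h(x)=\mathbb E[v(w)\xi(x)]$. Define $g(x)=\beta(wx)$ for $x\ne\emptyset$, and $g(\emptyset)=0$. By (2),

$$h(x)=u(wx)-\sum_{w=w_1w_2}\beta(w_1)\,u(w_2x).$$

Expand $u(wx)$ by (1). The terms in which $\beta$ is evaluated at a prefix of $w$ cancel, and what remains is $h=g*u$. It follows that $0\le g\le h$. It also follows that $g=h*(\varepsilon-\beta)$, that is,

$$g(x)=\mathbb E\big[v(w)\cdot\big(\xi*(\varepsilon-\beta)\big)(x)\big].$$

Let $\bar x$ be the word $x$ read backwards. Reversal exchanges the order of a convolution. It fixes $\xi$ and $u$, and hence also $\beta$. Thus $(\xi*(\varepsilon-\beta))(\bar x)=v(x)$, and

$$\mathbb E[v(w)v(x)]=g(\bar x)\in[0,h(\bar x)]=[0,h(x)].\qquad ∎$$

Summing over walks, we obtain for all indices

$$0\le\mathbb E[T_{ij}T_{kl}]\le\mathbb E[T_{ij}R_{kl}]. \tag{6}$$

The second lemma bounds an expression that is quadratic in $R$ by essentially one power of $K$.

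**Lemma 8.** *Let $M=\mathbb E[R^\top(I-B)R]$. Then*

$$0\le\mathbb E[T^\top T]\le M\qquad\text{and}\qquad \mathbf 1^\top M\mathbf 1\le n\bar K.$$

*If $G$ is symmetric, then even $M\le(I-W)^{-1}$.*

*Proof.* The first claim follows from (6). Lemma 7 also gives

$$M_{lj}\le\sum_i\ \sum_{\gamma:\,i\to j}\ \sum_{\eta:\,i\to l}W(\gamma)W(\eta)\,\sigma(\gamma)\,u(\gamma\eta). \tag{7}$$

*Symmetric case.* Use $u(\gamma\eta)\le u(\eta)$ in (7). By (3),

$$M\le G^\top[\sigma]=[u][\sigma]=[u*\sigma]=H.$$

In particular, $\mathbf 1^\top M\mathbf 1\le nK$.

*General case.* Use $u(\gamma\eta)\le u(\gamma)$ instead. The walks $\eta$ starting at $i$ have total weight at most $K$. It therefore suffices to show, for each $j$,

$$\sum_{\gamma\text{ ending at }j}W(\gamma)\sigma(\gamma)u(\gamma)\le1+\log K. \tag{8}$$

Grow a walk backwards from $j$: move from $k$ to $i$ with probability $W_{ik}$, and halt with the remaining probability. Its length $L$ satisfies $\mathbb E[L+1]\le K$. Let $\gamma_r$ be the walk after $r$ steps, oriented towards $j$. The left side of (8) is $\mathbb E\sum_{r=0}^L\sigma(\gamma_r)u(\gamma_r)$.

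Put $\psi_r=\sigma(\gamma_0)+\dots+\sigma(\gamma_r)$, so that $1=\psi_0\le\psi_r\le r+1$. The suffixes of $\gamma_r$ are $\gamma_0,\dots,\gamma_r$, and $u$ is at least $u(\gamma_r)$ on each of its prefixes. Hence $1=(u*\sigma)(\gamma_r)\ge u(\gamma_r)\psi_r$. For $r\ge1$, this gives

$$\sigma(\gamma_r)u(\gamma_r)\le\frac{\psi_r-\psi_{r-1}}{\psi_r}\le\log\frac{\psi_r}{\psi_{r-1}}.$$

The sum over $0\le r\le L$ is thus at most $1+\log(L+1)$. Jensen's inequality yields (8). ∎

The third lemma controls the units' echoes. It is the only place where we use locality.

**Lemma 9.** $\operatorname{Var}(\operatorname{tr}T)\le\pi nK$.

The proof is in Appendix A.

*Proof of Theorem 6.* Substituting $y_i=\mu_i+z_i\delta_i$, we get

$$\frac n2(\hat\tau_{\mathrm{eff}}-\tau)=\sum_i\delta_i(T_{ii}-1)+\sum_iz_i(T\mu)_i+\sum_{i<j}z_iz_j\,(T_{ij}\delta_j+T_{ji}\delta_i).$$

Under the i.i.d. design, the monomials $1$, $z_i$ and $z_iz_j$ are orthonormal. We bound the three contributions using $|\mu_i|,|\delta_i|\le\sqrt f$.

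- *Constant term.* Each $T_{ii}-1$ is a sum of $W(\gamma)v(\gamma)$ over nonempty walks. By Lemma 7, these variables are nonnegatively correlated. The contribution is therefore at most $f\operatorname{Var}(\operatorname{tr}T)\le\pi fnK$.
- *Linear terms.* By Lemma 8, they contribute $\mu^\top\mathbb E[T^\top T]\mu\le fn\bar K$.
- *Quadratic terms.* They contribute at most $2f\operatorname{tr}\mathbb E[T^\top T]\le2fn\bar K$.

Together, $\operatorname{Var}(\hat\tau_{\mathrm{eff}})\le4(3+\pi)f\bar K/n\le25f\bar K/n$.

Given $z$ and $C$, the peers are independent. By (5), and since the column sums of $B$ are at most one,

$$\begin{aligned}\frac{n^2}4\operatorname{Var}(\hat\tau_{\mathrm{peer}}\mid z,C)&\le\sum_i\mathbb E\big[(y'_i-y'_{J_i})^2\mid z,C\big]\\&=\|y'\|_2^2-2\langle y',By'\rangle+\sum_{i,j}B_{ij}(y'_j)^2\\&\le2\langle y',(I-B)y'\rangle .\end{aligned}$$

The last expression has mean $2\,\mathbb E[y^\top My]\le2fn\bar K$, by Lemma 8. By the law of total variance, sampling the peers adds at most $8f\bar K/n$. ∎

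## 3.4 The Worst Case

Call an estimator *linear* if it has the form $\hat\tau=c+\frac2n\langle\omega,y'\rangle$. The offset $c$ and the weights $\omega$ may depend on $z$, on the law of $C$, and on auxiliary randomness. Bias is allowed. Both of our estimators are linear.

**Theorem 10.** *There is an absolute constant $c_0>0$ with the following property. For all $\rho\in[\frac12,1)$ and $n\ge27K$, there is a Bernoulli model with $p_{ij}=p_{ji}$, $d_{\max}=6$ and $\alpha=\rho/6$ in which every design and every linear estimator satisfy*

$$\max_{|a_i|,|b_i|\le\sqrt f}\mathbb E\big[(\hat\tau-\tau)^2\big]\ge c_0\,\frac{fK}{n}.$$

*Proof.* By scaling, let $f=1$. The idea is to let links fail with probability of order $1/K$, while a failure changes outcomes by order $K$.

*The network.* Let $\ell=\max\{3,\lceil K^{1/3}\rceil\}$ and $m=\ell^3$, so that $K\le m\le27K$. Take $\lfloor n/m\rfloor$ disjoint copies of the torus $\mathbb Z_\ell^3$. They contain at least $n/2$ units. The other units are isolated and get zero outcomes, and we omit their coordinates. Each directed nearest-neighbor link fails independently with probability $q=1/(12m)$. The matrix $H$ is symmetric, $H\mathbf 1=K\mathbf 1$, and all its entries are at most $11$ (Appendix B).

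*The noise.* Consider $x=R\mathbf 1$ on one torus, which has $6m$ links. With probability at least $\frac12$, none fails and $x=K\mathbf 1$. With probability at least $q/2$, only a given link $(i,j)$ fails. In that case

$$x=K\mathbf 1-\alpha x_jH_{\cdot i},\qquad \alpha x_j=\frac{\alpha K}{1+\alpha H_{ji}}\ge\frac K{36}.$$

For an independent copy $\tilde x$, we have $\operatorname{Cov}(x)=\frac12\mathbb E[(x-\tilde x)(x-\tilde x)^\top]$. Keep only the events in which one copy has no failure and the other has exactly one. As the tori are independent, this gives

$$\operatorname{Cov}(R\mathbf 1)\succeq6\cdot\frac q4\Big(\frac K{36}\Big)^2H^2\succeq c_1KH^2$$

for an absolute constant $c_1>0$.

*Two choices of outcomes.* Let $r$ be the worst-case mean squared error, which we may assume finite. Averaging the errors at $(a,b)$ and $(-a,-b)$ shows that dropping $c$ does not increase $r$. So let $c=0$. The choice $a=b=\mathbf 1$ gives

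$$r\ge\frac{4c_1K}{n^2}\,\mathbb E\|H\omega\|_2^2. \tag{9}$$

Next take $a=\mathbf 1$ and $b=-\mathbf 1$, so that $y=z$ and $\tau\ge1$. We have $(I-W)R=I-(W-C)R$. Since $W-C\ge0$ has expected row sums $q\rho$, and $\|Rz\|_\infty\le K$,

$$\|(I-W)Gz\|_\infty\le1+q\rho K\le2.$$

Therefore

$$\mathbb E[\hat\tau]=\frac2n\,\mathbb E\big\langle H\omega,(I-W)Gz\big\rangle\le\frac4{\sqrt n}\big(\mathbb E\|H\omega\|_2^2\big)^{1/2}.$$

If $\mathbb E[\hat\tau]\le\frac12$, the bias gives $r\ge\frac14\ge K/n$. Otherwise $\mathbb E\|H\omega\|_2^2\ge n/64$, and (9) gives $r\ge c_1K/(16n)$. ∎

*Remark.* On these tori, $G_{ii}\le11$ and $\mathbb E[(R\mathbf 1)_i^2]\ge K^2/2$. Under the i.i.d. design with $a=b=\sqrt f\,\mathbf 1$, the debiased Horvitz–Thompson estimator $\frac2n\sum_iz_iy'_i/G_{ii}$ thus has variance of order $fK^2/n$. Subtracting one peer gains a full factor of $K$.

## 3.5 Outlook

**Asymmetric laws.** When $G\ne G^\top$, our upper bound exceeds $fK/n$ by a factor of order $1+\log K$. We do not know whether this factor is needed.

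**Nonlinear estimators.** Theorem 10 covers linear estimators only. A nonlinear estimator might detect failed links from the outcomes, and the optimal dependence on $K$ over all estimators remains open.

# 4 Conclusion

A network with independent random links acts, in expectation, exactly like a deterministic network with nonnegative weights. A stopped random walk samples this effective network, and comparing each unit with one sampled peer removes spillover of all orders in expectation. For symmetric laws, the resulting mean squared error is $O(fK/n)$. For $K\ge2$ and $n\ge27K$, this is the best worst-case order attainable by any design with any linear estimator.

# Appendix A: The Variance of the Trace

*Proof of Lemma 9.* For a closed walk $\gamma$ of length $|\gamma|\ge1$, let $\tilde v(\gamma)$ be the sum of $v$ over its $|\gamma|$ cyclic rotations. Rotation preserves $W(\gamma)$, so

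$$\operatorname{tr}T-n=\sum_{\gamma\text{ closed},\ |\gamma|\ge1}\frac{W(\gamma)}{|\gamma|}\,\tilde v(\gamma).$$

*Two closed walks.* The rotations of $\gamma$ are the words $w_2w_1$ with $\gamma=w_1w_2$ and $w_2\ne\emptyset$. We have $u(\gamma)\le u(w_1)$ and $\sigma(w_2w_1)\le\sigma(w_2)$. For any word $x$, Lemma 7 and (3) therefore give

$$\mathbb E[\tilde v(\gamma)v(x)]\le\sum_{\substack{\gamma=w_1w_2\\ w_2\neq\emptyset}}\sigma(w_2w_1)\,u(\gamma)\le(u*\sigma)(\gamma)=1.$$

Let $x$ range over the rotations of a second closed walk $\eta$, and then exchange the roles of $\gamma$ and $\eta$. We obtain

$$\mathbb E[\tilde v(\gamma)\tilde v(\eta)]\le\min\{|\gamma|,|\eta|\}\le\sqrt{|\gamma||\eta|}.$$

If the walks share no unit, the left side is zero, since the two variables are centered and, by Assumption 2, independent. Hence

$$\operatorname{Var}(\operatorname{tr}T)\le\sum_i\Lambda_i^2,\qquad \Lambda_i:=\sum_{\gamma\text{ closed, visiting }i}\frac{W(\gamma)}{\sqrt{|\gamma|}}.$$

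*Closed walks through one unit.* We move the root to $i$, as is standard for loop measures [LL10, Chapter 9]. Let $N(\gamma)$ be the number of links of $\gamma$ that start at $i$. Exactly $N(\gamma)$ of its $|\gamma|$ rotations start at $i$, so

$$\Lambda_i=\sum_{\gamma:\,i\to i,\ |\gamma|\ge1}W(\gamma)\frac{\sqrt{|\gamma|}}{N(\gamma)}.$$

A walk in this sum is a concatenation of $N(\gamma)$ first-return walks. Let $F\le\rho$ be the total weight of all first-return walks at $i$. If $F=0$, then $\Lambda_i=0$. Otherwise, let $L,L_1,L_2,\dots$ be the lengths of independent first-return walks, each drawn with probability $W(\cdot)/F$. Jensen's inequality and comparison with an integral give

$$\Lambda_i=\sum_{N\ge1}\frac{F^N}N\,\mathbb E\sqrt{L_1+\dots+L_N}\le\sqrt{\mathbb E[L]}\sum_{N\ge1}\frac{F^N}{\sqrt N}\le\sqrt{\frac{\pi\,\mathbb E[L]}{\log(1/F)}}.$$

The matrix $W/\rho$ is substochastic, so its return probability $F\,\mathbb E[\rho^{-L}]$ is at most one. By Jensen's inequality again, $\mathbb E[L]\log(1/\rho)\le\log(1/F)$. Therefore $\Lambda_i^2\le\pi/\log(1/\rho)\le\pi K$. ∎

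# Appendix B: The Green Function of the Torus

**Lemma 11.** *In the proof of Theorem 10, all entries of $H$ are at most $11$.*

*Proof.* On one torus, $H$ is positive definite with constant diagonal, so it suffices to bound $H_{ii}$. The eigenvalues of $W$ are $\rho\phi(k)$, where

$$\phi(k)=\frac13\sum_{s=1}^3\cos\frac{2\pi k_s}{\ell},\qquad k\in\mathbb Z^3\cap(-\ell/2,\ell/2]^3.$$

For $|t|\le\frac12$ we have $1-\cos(2\pi t)\ge8t^2$. As $\rho\ge\frac12$,

$$1-\rho\phi(k)\ge\rho\,(1-\phi(k))\ge\frac{4\|k\|_2^2}{3\ell^2}.$$

For $s\ge1$, at most $26s^2$ lattice points have $\|k\|_\infty=s$. Thus

$$H_{ii}=\frac1m\sum_k\frac1{1-\rho\phi(k)}\le\frac Km+\frac3{4\ell}\sum_{1\le s\le\ell/2}26\le1+\frac{39}4<11.\qquad ∎$$
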